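# The Price of the Domination Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

The domination heuristic of Galkovsky, Gärtner and Rublev discards constraints that are implied by the current basis. We ask how much work this can add on a given input, and we answer the question for abstract LP-type problems with $n$ constraints and combinatorial dimension $\delta$.

The Rublev–Friedman algorithm scans the input repeatedly in a fixed order. For $\delta\le2$, the heuristic never changes its sequence of bases. For every fixed $\delta\ge3$, there are inputs on which the removal of one duplicate constraint raises the number of passes from three to $\Omega(n^{\delta-1})$. This is best possible: we prove that $O(n^{\delta-1})$ passes always suffice, with or without the heuristic. For smallest enclosing ellipses in the plane, we show that four passes can turn into $\Omega(n)$.

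For the randomized algorithm of Matoušek, Sharir and Welzl, the largest factor by which the heuristic can increase the expected number of violation tests on an LP-type problem is $\Theta(2^\delta)$.

## 1 Introduction

Welzl's algorithm [13] finds the smallest enclosing ellipse of $n$ points in expected time $O(n)$. The algorithm MSW of Matoušek, Sharir and Welzl [10] does the same for every LP-type problem of fixed combinatorial dimension $\delta$.

An even simpler method is due to Rublev and Petunin [11] and to Friedman [7]. It stores only a basis, which for ellipses consists of at most five points. It runs through the input, updates the basis whenever it meets a violator, and repeats until a whole pass changes nothing. We call this algorithm RF.

Galkovsky, Gärtner and Rublev [8] observed that a point in the convex hull of the current basis can be dropped, and they extended this rule to all LP-type problems under the name *domination heuristic*. We write RF_D and MSW_D for the resulting algorithms. They proved that MSW_D keeps the linear worst-case bound of MSW. They also remarked that a removal might divert the algorithm onto a longer path, which is why their proof does not compare the two runs.

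In this paper we make that comparison. *On one and the same input, how much slower can an algorithm become by discarding dominated constraints?* We call the largest possible ratio the *price* of the heuristic, and we do not charge for the domination tests. Our abstract lower bounds on the price hold for every test that recognizes duplicates, including the exact test.

- For RF and $\delta\le 2$, there is no price: both algorithms visit the same bases (Theorem 3.2).
- For RF and fixed $\delta\ge3$, the price in passes, over all LP-type problems and input orders, is $\Theta(n^{\delta-1})$. So is the largest possible gain (Theorems 3.1 and 3.3).
- For RF on planar ellipses, the price of the convex hull heuristic is $\Omega(n)$ (Theorem 2.1).
- For MSW, the price in expected violation tests, over all LP-type problems, is $\Theta(2^\delta)$ with absolute constants (Theorem 4.1).

The second result requires knowing the worst case of RF. Counting bases gives $O(n^\delta)$ passes, and [8] asks, in the case of ellipses, for any nontrivial bound. We show that the worst case over LP-type problems is $\Theta(n^{\delta-1})$. In particular, $O(n^4)$ passes suffice for ellipses.

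The scanning rule of RF is the LP-type form of Cunningham's round-robin pivot rule [5]. Exponential lower bounds for that rule were given by Avis and Friedmann [1] for linear programs and by Thomas [12] for abstract cubes. There the number of constraints is proportional to the dimension. We obtain matching bounds of the form $(\Theta(n/\delta))^{\delta-1}$ for all $\delta\ge2$ and $n\ge100\delta$, but we do not claim that our instances are linear programs. Like these earlier constructions, ours simulates a counter.

In the plane, the closest result we know is the lower bound of Drezner and Shelah [6] for the Elzinga–Hearn method for enclosing disks. The view of duplicates as weights, which underlies Section 4, comes from Clarkson's algorithm [4]. Our question is in the spirit of Belady's paging anomaly [3].

Section 2 treats ellipses. Section 3 analyzes RF on general LP-type problems, and Section 4 analyzes MSW.

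## 2 Smallest Enclosing Ellipses

Let $E(G)$ be the smallest enclosing ellipse of a point set $G$, taken within the affine hull of $G$. A point *violates* $G$ if it lies outside $E(G)$. A *basis* of $G$ is a minimal subset with the same ellipse. We abbreviate $G\cup\{h\}$ by $G+h$.

ALGORITHM 2.1. RF_D (RF is the case where dom always fails)

```
B ← ∅
repeat                                               // one pass
    foreach h in the list, in input order, do
        if h ∉ B and dom(h,B) then delete h from the list
        else if h violates B then B ← basis(B + h)   // a pivot
until the pass contained no pivot
return B
```

In this section, $\mathrm{dom}(h,B)$ tests whether $h\in\mathrm{conv}(B)$.

**2.1 Ellipses Near a Circle** Let $v_i=(\cos\frac{2\pi i}5,\sin\frac{2\pi i}5)$ for $i=0,\dots,4$. "Near $v_i$" means in a sufficiently small fixed neighborhood of $v_i$.

**LEMMA 2.1.** *Four or five points near distinct $v_i$ form a basis. The smallest enclosing ellipse of five such points passes through all of them.*

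*Proof.* In barycentric coordinates, the smallest enclosing ellipse of a triangle is

$$\alpha_0^2+\alpha_1^2+\alpha_2^2\le1.\tag{2.1}$$

Any four of the $v_i$ have an affine dependency with coefficients $1,-\varphi,\varphi,-1$, where $\varphi$ is the golden ratio. The square of each coefficient is less than the sum of the other three squares. So each of the four points violates the other three, and this survives small perturbations.

By John's criterion [9, 2], the unit disk is the smallest enclosing ellipse of points $p_i$ on its boundary if and only if $\sum\lambda_ip_i=0$ and $\sum\lambda_ip_ip_i^T=I$ for some $\lambda\ge0$. For five distinct points this linear system is nonsingular, because a nonzero trigonometric polynomial of degree two has at most four zeros. For the $v_i$ its solution is $\lambda_i=2/5$. Given five nearby points, we map the ellipse through them to the unit disk. The unique solution is still positive, which proves both claims about five points. ∎

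For $x$ near $v_0$ and $y$ near $v_2$, let $[x,y]$ denote the basis $\{x,v_1,y,v_3,v_4\}$. A change of coordinates turns its ellipse into a line. Let $\ell_{ij}$ be a nonzero affine function vanishing at $v_i$ and $v_j$, and put

$$Q_0(p)=|p|^2-1,\qquad Q_1=\ell_{34}\ell_{12},\qquad Q_2=\ell_{34}\ell_{01},$$

scaled so that $Q_1(v_0)=Q_2(v_2)=1$. The map

$$\Phi=(\xi,\eta)=\frac{(Q_2,\,Q_0)}{Q_1+Q_2}$$

sends $v_0$ to $(0,0)$ and $v_2$ to $(1,0)$. It is a local diffeomorphism at both points, since chords cross the circle transversally. We use "above" and "below" for images under $\Phi$, and the *line of* $[x,y]$ is the line through $\Phi(x)$ and $\Phi(y)$.

**LEMMA 2.2.** *A point near $v_0$ or $v_2$ violates $[x,y]$ if and only if it is above the line of $[x,y]$. In that case the pivot replaces $x$ or $y$, respectively.*

*Proof.* Write the line as $\eta=\alpha(1-\xi)+\beta\xi$. The ellipse $Q_0\le\alpha Q_1+\beta Q_2$ passes through the five points, so it is $E([x,y])$. This gives the first claim. If $x'$ near $v_0$ is above the line of $[x,y]$, then $x$ is below the line of $[x',y]$, so $[x',y]$ is the new basis. The other side is symmetric. ∎

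**2.2 The Point Set** Fix $L\ge1$ and a small $s_0>0$. The recurrence $s_{j+1}=1-s_j-\sqrt{1-2s_j}$ defines a positive decreasing sequence. Define $p_0,\dots,p_{2L}$, alternately near $v_0$ and $v_2$, by

$$\Phi(p_j)=\begin{cases}(s_j,\,-s_j^2)&j\text{ even},\\(1-s_j,\,-s_j^2)&j\text{ odd}.\end{cases}$$

The even points and $v_0$ lie on one concave parabola, and the odd points and $v_2$ on another. The identity $2s_{j+1}(1-s_j)-s_{j+1}^2=s_j^2$ says that the tangent at $\Phi(p_{j+1})$ passes through $\Phi(p_j)$. Lemma 2.2 therefore gives the following.

**PROPERTY 2.1.** *Suppose that the basis $[x,y]$ consists of $p_j$ and a point of the other parabola, besides $v_1,v_3,v_4$. If we scan points of that other parabola, including $p_{j+1}$, we end with the basis containing $p_j$ and $p_{j+1}$.*

Finally, choose $q$ in the interior of the triangle $v_0v_1v_2$, very close to $v_0$. The input list has $n=2L+7$ points:

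$$v_0,\ v_1,\ v_2,\ q,\ p_0,\ v_3,\ v_4,\quad p_1,p_3,\dots,p_{2L-1},\quad p_2,p_4,\dots,p_{2L}.$$

**THEOREM 2.1.** *For every odd $n\ge9$, there is a list of $n$ distinct points in the plane on which RF makes four passes, while RF with the convex hull heuristic makes at least $(n-5)/2$ passes and $\Omega(n^2)$ violation tests.*

*Proof.* *The first pass.* Both algorithms reach the basis $\{v_0,v_1,v_2\}$. The point $q$ does not violate it, and RF_D deletes $q$.

As $s_0\to0$, the direction of $p_0-v_0$ tends to the tangent direction of the circle in which $\xi$ increases, which is $(0,-1)$. This direction leads away from the line $v_1v_2$. Hence $p_0$ has barycentric coordinates $(1+\varepsilon,O(\varepsilon),O(\varepsilon))$ with a small $\varepsilon>0$. By (2.1), $p_0$ is a violator and $v_0$ is interior to $E(\{p_0,v_1,v_2\})$. So $p_0$ replaces $v_0$. By Lemma 2.1, $v_3$ and $v_4$ then enter, giving $[p_0,v_2]$. By Property 2.1, the pass ends with $[p_2,p_1]$.

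*Later passes with the heuristic.* Suppose that a pass starts with $[p_{2t},p_{2t-1}]$. Its line is the tangent at $\Phi(p_{2t})$ and has negative slope. Thus $v_0$ is below it and $v_2$ is above it, and the basis becomes $[p_{2t},v_2]$. The new line has positive slope, so $p_0$ is below it. If $t<L$, Property 2.1 shows that the pass ends with $[p_{2t+2},p_{2t+1}]$.

No point other than $q$ is deleted along the way. Indeed, for small $s_0$, the difference of two points of the same parabola is nearly tangent to the circle. The angle of the basis pentagon at the corresponding vertex contains no such direction. This gives $L$ passes with pivots, each with $\Omega(n)$ violation tests.

*Later passes without the heuristic.* The second pass reaches $[p_2,v_2]$ as above. Now $v_0$ is strictly above the line, and hence so is $q$. The basis becomes $[q,v_2]$, whose line is so close to $\eta=0$ that all $p_j$ are below it. Since $\eta(q)<0$, the third pass replaces $q$ by $v_0$. The ellipse is then the unit disk, and the fourth pass is the last. ∎

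## 3 The Abstract Setting

**3.1 LP-type Problems and Domination** An *LP-type problem* [10] consists of a finite set $H$ and a function $w$ from $2^H$ to a linearly ordered set. A constraint $h$ *violates* $G$ if $w(G+h)>w(G)$. For all $F\subseteq G$ we require:

- *Monotonicity:* $w(F)\le w(G)$.
- *Locality:* if $w(F)=w(G)$, then every violator of $G$ violates $F$.

A *basis* of $G$ is a minimal subset of the same value. The *combinatorial dimension* $\delta$ is the largest size of a basis. Ellipses have $\delta\le5$, where $w(G)$ is the pair of dimension and volume of $E(G)$.

Following [8], $h$ is *dominated* by $B$ if every set violated by $h$ is violated by some element of $B$. Consequently,

$$\text{a constraint that violates some superset of }B\text{ is not dominated by }B.\tag{3.1}$$

A *domination test* is a predicate $\mathrm{dom}(h,B)$, defined for bases $B$ and $h\notin B$, that holds only if $h$ is dominated by $B$. Two constraints $h,h'$ are *copies* if $w(G+h)=w(G+h')$ for all $G$. The test *recognizes copies* if it holds whenever $B$ contains a copy of $h$. The exact test is an example.

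Algorithm 2.1 now makes sense for every LP-type problem. Its runs have three evident properties.

- (P1) Every pivot increases the value of the basis.
- (P2) A constraint can enter the basis only when it is scanned.
- (P3) If $h$ is scanned with basis $B$, the basis afterwards has value $w(B+h)$.

**3.2 An Upper Bound**

**THEOREM 3.1.** *For every input order and every domination test, RF and RF_D make at most*

$$1+\sum_{j=0}^{\delta-1}(j+1)\binom nj$$

*passes. For $n\ge\delta\ge2$, this is at most $1+\delta\,(en/(\delta-1))^{\delta-1}$.*

*Proof.* Consider the last pivot of a pass. Let $h$ be the entering constraint and $A+h$ the new basis, with $h\notin A$ and $|A|\le\delta-1$. Removing $A$ cuts the original list into at most $|A|+1$ intervals. Let $J$ be the one containing $h$, and label the pass $(A,J)$.

The basis contains $A$ throughout this scan of $J$. Up to $h$ this follows from (P2), and after $h$ there is no pivot. By (P1) and (P3), every $x\in J$ that is still in the list satisfies $w(A+x)\le w(A+h)$. A later pass with the same label would end with such a basis $A+x$, contradicting (P1). Hence all passes but the last have distinct labels. ∎

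**3.3 Dimension Two**

**THEOREM 3.2.** *If $\delta\le2$, then RF and RF_D perform the same pivots in the same passes, for every input order and every domination test.*

*Proof.* Number the scanning steps of RF consecutively. Suppose that at step $\tau$ the scanned constraint $q$ is dominated by the current basis $B$. It suffices to show that $q$ causes no pivot of RF at any step $\tau+jn$, $j\ge0$. The two runs then agree by induction.

Assume that $q$ violates the basis $B'$ held at step $\tau+jn$. Then some $p\in B$ violates $B'$. Let $C$ be a basis of $B'+p$, so that $p\in C$ and $w(C)>w(B')$. Let $\sigma$ be the last step before $\tau$ at which $p$ was scanned. By (P2), $p$ stays in the basis from step $\sigma$ to step $\tau$.

If $C\setminus\{p\}$ is contained in the basis when $p$ is scanned at step $\sigma+jn$, then (P3) and (P1) give $w(C)\le w(B')$, a contradiction. Otherwise $C=\{p,x\}$, where $x\in B'$ entered between steps $\sigma+jn$ and $\tau+jn$. Then $x$ was also scanned between steps $\sigma$ and $\tau$, while $p$ was in the basis. This gives $w(C)\le w(B)\le w(B')$, again a contradiction. ∎

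**3.4 Window Problems** For the lower bound, the basis will store a number with $k=\delta-1$ digits, and the scan will copy the digits forward one at a time. The difficulty is that the algorithm must decline to write a larger digit, although larger numbers have larger values. We achieve this by giving the newest digit its full effect only after the next one has been started.

Let $k\ge1$ and $K=7k$. Every constraint has a *class* $c\in\mathbb Z_K$ and a *height* $y\in\{1,\dots,m\}$, and we denote it by $\langle c,y\rangle$. Several constraints may have the same class and height. For a set $G$, let $x_c$ be the largest height in class $c$, or $0$ if $G$ misses that class.

An *arc* consists of $k+2$ consecutive classes. A set is *narrow* if its classes lie in an arc, and *wide* otherwise.

A *window* is a pair $W=(i,a)$ with a *position* $i\in\mathbb Z_K$ and *entries* $a\in\{1,\dots,m\}^k$. We think of $a$ as the heights in the classes $i-k,\dots,i-1$. Suppose that we are given

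- an injective real-valued *rank* $r$ on windows that increases whenever an entry increases, and
- an arbitrary *cap* $z(W)\in\{1,\dots,m\}$ for each window.

The window $W=(i,a)$ is *active* in a narrow set $G$ if $a=(x_{i-k},\dots,x_{i-1})$ and $x_i+x_{i+1}>0$. Its *score* is $(r(W),e)$, where

$$e=\begin{cases}m+1&\text{if }x_{i+1}>0,\\ \min(x_i,z(W))&\text{otherwise.}\end{cases}$$

With all tuples ordered lexicographically, define

$$w(G)=\begin{cases}(2)&\text{if $G$ is wide},\\ (1,\text{ largest score})&\text{if $G$ is narrow and has an active window},\\ (0,\ \sum_cx_c)&\text{otherwise.}\end{cases}$$

We call the first component the *type* of $G$. Constraints of equal class and height are copies.

**LEMMA 3.1.** *Let $w(G)=(1,r(W),e)$ with $W=(i,a)$. Let $I$ be the arc $\{i-k-1,\dots,i\}$ if $e\le m$, and the arc $\{i-k,\dots,i+1\}$ if $e=m+1$. Then $\langle c,y\rangle$ violates $G$ exactly in the following cases.*

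- (V1) *$c\notin I$.*
- (V2) *$c\in\{i-k,\dots,i-1\}$, and $y$ exceeds the entry of $W$ for class $c$.*
- (V3) *$e\le m$, $c=i$, and $\min(y,z(W))>e$.*
- (V4) *$e\le m$, $c=i-k-1$, and $r(i-1,(y,a_1,\dots,a_{k-1}))>r(W)$.*
- (V5) *$e=m+1$, $c=i$, and $r(i+1,(a_2,\dots,a_k,y))>r(W)$.*

*Proof.* If $e=m+1$, then $G$ meets the classes $i-k$ and $i+1$. So $G$ lies in $I$, and any class outside $I$ makes it wide. If $e\le m$, then $G$ meets the classes $i-k$ and $i$ but not $i+1$, so again $G$ lies in $I$. A class outside $I$ then either makes the set wide or raises $e$ to $m+1$. This proves (V1).

A set within $I$ has at most two active windows. One is at position $i$. The other is at $i-1$ if $e\le m$, and at $i+1$ if $e=m+1$. A constraint in a class of $W$ either changes no $x_c$ or raises the rank at position $i$, which gives (V2).

A constraint in one of the two remaining classes of $I$ is a violator only by raising $e$, which is (V3), or by lifting the rank of the other window above $r(W)$. In $G$ that window is inactive or has lower rank than $W$. By monotonicity of $r$, the latter event is therefore described by (V4) or (V5). ∎

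**LEMMA 3.2.** *The function $w$ defines an LP-type problem of combinatorial dimension at most $k+1$.*

*Proof.* As long as a growing set stays narrow, a position with an active window keeps one, and its score does not decrease. Monotonicity follows.

For locality, let $F\subseteq G$ have the same value. In type 2 there are no violators. In type 1 the violators depend only on the value, by Lemma 3.1. In type 0, $F$ and $G$ have the same numbers $x_c$.

It remains to find in every $G$ a subset of the same value with at most $k+1$ elements. A set of type 0 meets at most $k+1$ classes, and we take a highest constraint from each. In type 1 we take $k$ constraints realizing the best window, and one realizing its $e$.

In type 2, two constraints suffice. To see this, suppose that all classes of $G$ have pairwise cyclic distance at most $k+1$. Relative to one of them, they are represented by integers in $[-k-1,k+1]$. The extreme representatives differ by some $d\le2k+2$. As $K-d>k+1$, we get $d\le k+1$, so $G$ is narrow. ∎

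**3.5 A Counter** Let $m$ be even, and let $u_0<u_1<\dots<u_T$ be a lexicographically increasing list of vectors in $\{2,4,\dots,m\}^k$ that starts with $u_0=(2,\dots,2,4)$. Obtain $u_t'$ from $u_t$ by subtracting 1 at the first place where $u_t$ differs from $u_{t-1}$. The *script* is the sequence of digits $d_{-k},\dots,d_{TK-1}$ formed by concatenating

$$u_0,\quad u_1',\underbrace{u_1,\dots,u_1}_{6},\quad\dots,\quad u_T',\underbrace{u_T,\dots,u_T}_{6}.$$

All digits are at least 2. For $0\le s\le TK$, put $W_s=(s\bmod K,(d_{s-k},\dots,d_{s-1}))$. In particular, $W_{tK}=(0,u_t)$. We write $W\preceq W'$ if two windows have the same position and each entry of $W$ is at most the corresponding entry of $W'$.

**LEMMA 3.3.** *If $s<s'$, then $W_{s'}\not\preceq W_s$.*

*Proof.* Rotate the entries of $W_s$ so that each digit takes the place it has in its own vector $u_t$ or $u'_t$. Call the result the *state* at $s$. The rotation depends only on $s\bmod k$.

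Write $s=(t-1)K+\rho$ with $0\le\rho<K$. If $\rho=0$, the state is $u_{t-1}$. If $0<\rho<k$, it is a prefix of $u_t'$ followed by a suffix of $u_{t-1}$, and so it lies in the lexicographic interval $[u_{t-1},u_t)$. If $\rho\ge k$, it is $u_t'$ or $u_t$, and so it lies in $(u_{t-1},u_t]$. For each fixed position $\rho$, the states therefore increase strictly in lexicographic order. ∎

Let $\theta(W)$ be the largest $s$ with $W_s\preceq W$, or $-1$ if there is none. By Lemma 3.3, $\theta(W_s)=s$. We rank the windows by $\theta$, breaking ties first by the sum of the entries and then arbitrarily. This is a valid rank, and $r(W_s)<r(W_{s+1})$. The caps are $z(W_s)=d_s$ for $s<TK$, and $z(W)=1$ for all other windows.

The input list has three parts.

1. It begins with $k$ *starters*, in the classes $-k,\dots,-1$, with the heights given by $u_0$.
2. For $i=0,\dots,K-1$ in turn, the *regular* constraints $\langle i,1\rangle,\dots,\langle i,m\rangle$ follow.
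3. Any number of copies of $\langle K-1,m\rangle$ may be appended as padding.

Optionally, we insert one more constraint $q$ between $\langle0,1\rangle$ and $\langle0,2\rangle$. It is a copy of the last starter $\langle-1,4\rangle$.

For a window $W$ at position $i$, we write $[W,y]$ for a set consisting of $k$ constraints that realize $W$, together with $\langle i,y\rangle$. At the beginning of the run, all starters enter the basis. Then $\langle0,1\rangle$ enters and gives $[W_0,1]$. This basis has $k+1$ elements, so $\delta=k+1$. The next two lemmas hold for RF and RF_D alike.

**LEMMA 3.4.** *Let $s<TK$, $i=s\bmod K$ and $z(W_s)=d_s$. Suppose that just before $\langle i,2\rangle$ is scanned, the basis is $[W_s,1]$ and no regular constraint has been deleted. Then just after the next scan of $\langle i+1,1\rangle$, the basis is $[W_{s+1},1]$ and still no regular constraint has been deleted.*

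*Proof.* By (V3), the constraints $\langle i,2\rangle,\dots,\langle i,d_s\rangle$ enter in turn, each replacing its predecessor. The basis is now $B=[W_s,d_s]$, and no constraint of class $i$ violates it. For $i=K-1$ this includes the padding and the last starter. The other starters have height 2 and lie in classes of $W_s$, so they are not violators either.

The set $G=B+\langle i+1,1\rangle$ has the active windows $W_s$ and $W_{s+1}$. Hence $w(G)=(1,r(W_{s+1}),1)$, and the only basis of $G$ is $[W_{s+1},1]$.

The regular constraints scanned without a pivot are the $\langle i,y\rangle$ with $y>d_s$. They violate $G\supseteq B$ by (V2). By (3.1), no regular constraint is deleted. ∎

**LEMMA 3.5.** *Suppose that just before $\langle0,2\rangle$ is scanned, no regular constraint has been deleted and the basis is $[W,1]$, where $W$ has position $0$, $z(W)=1$ and $\theta(W)\ge0$. Then the optimum is reached in the current pass.*

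*Proof.* The rest of class 0 causes no pivot. Adding $\langle1,1\rangle$ activates a window at position 1 whose last entry is 1. That window has $\theta=-1$, so it ranks below $W$. The value thus becomes $(1,r(W),m+1)$, and the rest of class 1 causes no pivot. Finally, $\langle2,1\rangle$ makes the set wide. ∎

**3.6 The Price** We can now let $q$ decide between the two lemmas.

**THEOREM 3.3.** *Let $\delta\ge2$, $n\ge100(\delta-1)$, and*

$$\Lambda=\left(\frac n{20(\delta-1)}\right)^{\delta-1}.$$

*For each of the following statements, there is an LP-type problem with $n$ constraints and combinatorial dimension $\delta$, and an input order, for which it holds.*

*(a) RF and RF_D make at least $\Lambda$ passes, whatever the domination test.*

*(b) (For $\delta\ge3$.) RF makes three passes, and RF_D makes at least $\Lambda$ passes with every test that recognizes copies.*

*(c) (For $\delta\ge3$.) RF makes at least $\Lambda$ passes, and RF_D makes three passes with every test that recognizes copies.*

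*Proof.* Put $k=\delta-1$. Let $m$ be the largest even number with $7km+k+1\le n$, and pad the input to length $n$. The set $U=\{4,6,\dots,m\}^k$ has at least $\Lambda$ elements, since

$$\frac m2-1>\frac n{14k}-\frac{15}7\ge\frac n{20k}.$$

(a) Omit $q$, and let the vectors $u_t$ be the elements of $U\cup\{u_0\}$. By Lemma 3.4, both algorithms follow the script for $T\ge|U|-1$ passes and then need at least one more.

For (b) and (c) we have $k\ge2$, and we include $q$. Put $u_1=(4,\dots,4,2)$ and $u^*=(4,\dots,4,4)$. In the first pass, $q$ is scanned while its copy is in the basis. So RF ignores it and RF_D deletes it. By Lemma 3.4, both algorithms hold the basis $[(0,u_1),1]$ after scanning $\langle0,1\rangle$ in the second pass. RF_D continues from there. RF next scans $q$, which is a violator by (V2), and moves to $[(0,u^*),1]$.

(b) Let the list consist of $u_0$, $u_1$ and $U\setminus\{u^*\}$. The window $(0,u^*)$ is not in the script, so it has cap 1. It also has $\theta\ge0$. By Lemma 3.5, RF reaches the optimum in the second pass and stops after the third. By Lemma 3.4, RF_D follows the script for $T=|U|$ passes.

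(c) Let the list consist of $u_0$, $u_1$ and all of $U$, so that $u_2=u^*$. Change the cap of $(0,u_1)$ to 1, as Lemma 3.2 allows. Now Lemma 3.5 applies to RF_D in the second pass. RF instead resumes the script at $W_{2K}$. While it follows the script, $q$ causes no further pivot, because the last entry of $u_t$ is at least 4 for $t\ge2$. So RF makes at least $T-1=|U|$ passes. ∎

Together with Theorem 3.1, this shows that for fixed $\delta\ge3$ the price and the largest gain are both $\Theta(n^{\delta-1})$.

## 4 The Randomized Algorithm

The examples so far rely on a hostile input order. In this section we show that the heuristic has a substantial price even for MSW, which reshuffles in every recursive call.

ALGORITHM 4.1. MSW_D$(G,B)$ [8] (MSW is the case where dom always fails)

```
F ← B
foreach h ∈ G \ B in random order do
    if not dom(h,B) then
        F ← F + h
        if h violates B then B ← MSW_D(F, basis(B + h))
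return B
```

The call returns a basis of $G$, and the top call is MSW_D$(H,\emptyset)$. For $n>\delta$, the top call performs at most $2^{\delta+2}(n-\delta)$ violation tests in expectation, recursion included [8, Section 3.4]. Since MSW performs at least $n$, the price is at most $2^{\delta+2}$.

To match this bound, we hide a hard subproblem behind a constraint with many copies. MSW meets one of the copies early and bypasses the subproblem. MSW_D keeps only one copy, which may come too late.

**4.1 The Problem** Let $\delta\ge3$ and $k=\delta-2$. Let $X$ be the set of nonempty words of length at most $k$ over $\{1,\dots,b\}$. Words are ordered lexicographically, with each word preceding its extensions. Let $S$ and $D$ be sets of $N$ further elements each, and put $H=X\cup S\cup D\cup\{t,u,g\}$.

The *greedy word* $\gamma(G)$ is built from the empty word $\epsilon$ by repeatedly appending the largest letter that gives a word in $G$, as long as there is one. Using $[\,\cdot\,]$ for indicators, define $w(G)$ by the first applicable line:

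$$w(G)=\begin{cases}(4,\ [G\cap D\ne\emptyset]+[G\cap X\ne\emptyset])&\text{if }g\in G,\\ (3)&\text{if }t,u\in G\text{ and }G\cap S\neq\emptyset,\\ (2,\ \gamma(G))&\text{if }t,u\in G,\\ (1)&\text{if }t\in G,\\ (0,\ [G\cap S\ne\emptyset])&\text{otherwise.}\end{cases}$$

This function is monotone. Adding a word changes $\gamma=\gamma(G)$ exactly if the word extends a prefix of $\gamma$ by one letter, and that letter exceeds the next letter of $\gamma$ if there is one. So in the last four lines the violators depend only on the value. In the first line, nested sets of equal value have equal indicators. This proves locality.

The only basis of value $(2,\gamma)$ is the set $B_\gamma$ consisting of $t$, $u$ and the nonempty prefixes of $\gamma$. All other bases have at most three elements, so the combinatorial dimension is $\delta$.

**LEMMA 4.1.** *(i) If $B$ is $\emptyset$, $\{t\}$, or $\{s\}$ with $s\in S$, then $B$ dominates no element of $(D\cup X\cup\{t,u\})\setminus B$.*

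*(ii) $B_\gamma$ dominates no element of $D$ and no word $y>\gamma$.*

*Proof.* We use (3.1). In (i), the elements of $D\cup X$ violate $B+g$, $u$ violates $B+t$, and $t$ violates $B$ unless $t\in B$. In (ii), the elements of $D$ violate $B_\gamma+g$, and $y$ violates the union of $B_\gamma$ and the nonempty proper prefixes of $y$. ∎

**4.2 Complexity Analysis** We generate the random orders by arrival times. In the top call these are independent and uniform in $[0,1]$. A call launched at time $x$ draws fresh times that are uniform in $[0,x]$.

**LEMMA 4.2.** *For fixed $b$ and $k$ and large $N$, MSW performs at most $9n$ violation tests in expectation.*

*Proof.* Call a pivot a *word pivot* if it leads to a value $(2,\gamma)$ with $\gamma\ne\epsilon$. Values increase, so there are at most $|X|$ word pivots and at most seven other pivots. Each pivot launches one call, and each call makes at most $n$ tests itself. It thus suffices to show that the probability of a word pivot tends to 0 as $N\to\infty$.

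The first word pivot must start from the basis $\{t,u\}$. This basis arises when $u$ enters $\{t\}$, either in the top call or in the call launched by $t$. Whether this happens, and the time $y>0$ at which it does, depend only on the times of $t$, $u$ and $g$.

Given these times, the number $Z$ of elements of $S$ in the call launched by $u$ is binomial with parameters $N$ and $y$. With probability at least $Z/(Z+|X|)$, that call scans an element of $S$ before any word. The value then jumps to $(3)$, and no word pivot ever occurs. The claim follows because $Z\to\infty$ in probability. ∎

For a word $\pi$ and $p\in(0,1]$, a *$(\pi,p)$-call* is a call MSW_D$(G,B_\pi)$ on a random set $G$ such that

- $G$ misses $S\cup\{g\}$, and $\pi$ is a prefix of $\gamma(G)$;
- the elements of $D$ and the proper extensions of $\pi$ belong to $G$ independently with probability $p$.

Define functions $f_0,f_1,\dots$ by

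$$f_j(p)=p+\sum_{\ell=1}^j\int_0^p\frac{(1-(1-x)^b)^\ell}{x}\,f_{j-\ell}(x)\,dx.\tag{4.1}$$

**LEMMA 4.3.** *Let $j=k-|\pi|$. With any domination test, a $(\pi,p)$-call performs at least $Nf_j(p)$ violation tests in expectation, recursion included.*

*Proof.* We use induction on $j$. Give the elements of $D$ and the proper extensions of $\pi$ independent uniform times in $[0,1]$, and regard those with time at most $p$ as present. No other constraint can cause a pivot. By Lemma 4.1(ii), the call itself tests all present elements of $D$, which contributes $Np$.

A discarded constraint is dominated by a subset of $F$, so it does not violate $F$. By locality, $F$ always has the same value as the set of all constraints scanned so far, together with $B_\pi$. Hence the current basis is $B_\gamma$, where $\gamma$ is the greedy word of that set.

Let a word $v$ extend $\pi$ by $\ell$ letters and arrive at time $x$. It causes a pivot exactly if its parent (the word without the last letter) is a prefix of $\gamma$, and no larger word with that parent has arrived. Summed over all such $v$, the probability of this event is

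$$(1-(1-x)^b)^{\ell-1}\sum_{i=0}^{b-1}(1-x)^i=\frac{(1-(1-x)^b)^\ell}x.$$

Here the first factor is the probability that the greedy word extends $\pi$ by at least $\ell-1$ letters.

The event that $v$ causes a pivot is independent of the times of $D$ and of the proper extensions of $v$. When it occurs, all earlier greedy words were smaller than $v$. By Lemma 4.1(ii), none of these constraints has then been discarded. So $v$ launches a $(v,x)$-call, and the induction hypothesis gives (4.1). ∎

**THEOREM 4.1.** *For every $\delta\ge3$ and infinitely many $n$, there is an LP-type problem with $n$ constraints and combinatorial dimension $\delta$ on which MSW performs at most $9n$ violation tests in expectation, while MSW_D performs at least $2^\delta n/600$ in expectation with every test that recognizes copies.*

*Proof.* Let $t$ arrive at time $x$ in the top call of MSW_D. With probability $1-x$, $g$ arrives later, and we assume this. Before time $x$, the first element of $S$ to arrive enters the basis, and all further ones are discarded as its copies. By Lemma 4.1(i), the top call discards nothing else before time $x$. The call launched by $t$ therefore contains at most one element of $S$, and it contains each element of $D\cup X\cup\{u\}$ independently with probability $x$.

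In that call, $u$ arrives at time $y$ with density 1 on $[0,x]$. With probability at least $1-y/x$, no element of $S$ precedes it. By Lemma 4.1(i), $u$ then launches an $(\epsilon,y)$-call. Lemma 4.3 bounds the expected number of violation tests from below by

$$N\int_0^1\!\!\int_0^x(1-x)\Bigl(1-\frac yx\Bigr)f_k(y)\,dy\,dx.$$

By (4.1), induction and monotone convergence, $f_j(p)$ increases to $2^jp$ as $b\to\infty$. So the double integral tends to $2^k/72=2^\delta/288$. Since $n=2N+|X|+3$, the lower bound follows by choosing first $b$ and then $N$ large. Lemma 4.2 gives the bound for MSW. ∎

## 5 Conclusion

A dominated constraint is irrelevant to the optimum, but it may provide a fast way of getting there. On abstract LP-type problems of dimension at least three, discarding such constraints can take either algorithm from a linear number of violation tests to the order of its worst case. For the iterative algorithm, that worst case is $\Theta(n^{\delta-1})$ passes in fixed dimension.

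We do not know whether linear programs attain this bound. For planar ellipses, the price of the convex hull heuristic lies between $\Omega(n)$ and $O(n^4)$, and its exact order remains open.
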